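# On the Delay and Order of State Estimators under Moving Input-Output Injection Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asymptotic state reconstruction for noise-free discrete-time linear systems when a bounded number of actuators and sensors are attacked, and the attacked devices may change at every step. We characterize the plants that admit a convergent estimator and determine the least delay of such an estimator. Among these plants, for $n$ states and at most $n^3$ sensors, the worst-case least delay is a tower of exponentials of height $\Theta(n)$. The same holds for the least order of an estimator whose update is continuous or semialgebraic. A tower of height $n^{\Omega(1)}$ already occurs with one moving actuator attack and healthy sensors. In that case, no algorithm decides in elementary time whether an estimator exists. We also construct plants for which a bank of unknown input observers handles every fixed attack, while moving attacks cause finite transients of non-elementary length and size.

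## I. Introduction

An adversary who gains access to the network of a control system can alter both commands and measurements. Most estimators designed for this threat assume that the compromised devices are unknown but fixed. An adversary who manipulates packets need not respect this assumption. This paper determines what it can cost to remove it.

Fixed attacks on linear systems are well understood [2]–[5]. In [4], the authors show that exact reconstruction under $q_1$ actuator and $q_2$ sensor attacks is possible if and only if the plant is $(2q_1,2q_2)$-sparse strongly observable. A window of $n$ samples then suffices, in line with the classical theory of unknown inputs [6], [7]. In [1], Yang, Murguia, Lv, Nešić and Huang reconstruct the state and the attacks of a nonlinear plant using a bank of unknown input observers (UIOs). Their first assumption is that the attacked sets are constant. For fixed $q_1,q_2$, the order of their bank is polynomial in the dimensions of the plant.

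Moving sensor attacks are treated by error correction in [8]. The closest work to ours is [9], where Poe, Mallada and Vidal characterize left invertibility under sparse inputs with time-varying support. They prove that a decreasing sequence of subspace arrangements stabilizes. Hence an inverse, when it exists, has finite delay. Their finiteness theorem does not give the size of this delay.

We show that the delay can exceed every elementary function of the dimensions, and we prove an upper bound of the same tower type. The plants are linear, so the negative results also apply to the nonlinear class of [1]. The results are as follows.

- Theorem 1 characterizes the existence of an estimator, identifies the least delay, and bounds the least order from both sides.
- Theorem 2 shows that the worst-case delay and order are towers of height $\Theta(n)$. Its plants have all actuators and a moving minority of the sensors under attack.
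- Theorems 3 and 4 show that one moving actuator attack is enough for non-elementary delay, order and verification time.
- Theorem 5 gives non-elementary transients when all the complete UIOs required in [1] exist.

The lower bounds concern specially constructed plants, not typical ones.

Several ideas come from other fields. The upper bound uses Zimin's unavoidable words [10], in the manner of iteration lemmas for matrix products [11]. The lower bounds adapt Stockmeyer's nested counters [12]; see [13], [14] for tower bounds on Zimin words. Programs with linear equality tests are studied in [15], and long chains of ideals generated by polynomial dynamics in [16], [17]. Our contribution is to realize such counters in a time-invariant linear plant, using only the sparsity of the attack, and to derive the consequences for estimation.

Section II treats estimation, Section III treats isolation, and Section IV concludes.

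*Notations:* We write $|\cdot|$ for the maximum norm and the induced matrix norm, and $\|v\|_0$ for the number of nonzero entries of $v$. The rows of $C$ indexed by $J$ form $C^J$. Let $\exp_0(t)=t$, $\exp_{j+1}(t)=2^{\exp_j(t)}$, and $\operatorname{tow}(h)=\exp_h(1)$. A function is *elementary* if it is bounded by $\exp_j$ for some fixed $j$.

## II. Estimation

Consider the plant
$$
x^+=Ax+B(u+a_u),\qquad y=Cx+a_y, \tag{1}
$$
with state $x\in\mathbb R^n$, known input $u\in\mathbb R^{n_u}$, and output $y\in\mathbb R^{n_y}$. As in [1], $B$ has full column rank and the signals may be unbounded. We take $n_u,n_y\ge1$ and put $\kappa=n_u+n_y+1$.

**Assumption 1.** For every $k\geq0$, $\|a_u(k)\|_0\le q_1$ and $\|a_y(k)\|_0\le q_2$. The supports may depend on $k$.

An *estimator with delay* $D\ge0$ is any rule that computes $\hat x(k)$ from $u(0),\dots,u(k+D-1)$ and $y(0),\dots,y(k+D)$. It is *convergent* if $\hat x(k)-x(k)\to0$ for every initial state, input, and attack satisfying Assumption 1. The plant is *securable* if it has a convergent estimator with some finite delay.

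An estimator is *regular of order* $M$ if it has the form
$$
z(k+1)=F\big(z(k),u(k),y(k+1)\big),\qquad \hat x(k)=\Psi_k\big(z(k+D)\big), \tag{2}
$$
where $z\in\mathbb R^M$ and $F$ is continuous or semialgebraic. The maps $\Psi_k$ are arbitrary, and $z(0)$ may depend on $y(0)$. After storing $y(k)$ in $z$, this covers every finite bank of continuous UIOs with any selection rule.

### A. Least Delay and Least Order

A *hidden path* of length $L\le\infty$ is a sequence $e(0),e(1),\dots$ such that, for $0\le k<L$,
$$
e(k+1)=Ae(k)+Bg(k),\quad \|g(k)\|_0\le2q_1,\quad \|Ce(k+1)\|_0\le2q_2. \tag{3}
$$
Hidden paths can be scaled, shifted in time, and concatenated. Those of a given finite length form a finite union of subspaces.

**Lemma 1.** Two trajectories with the same input and the same outputs at times $1,\dots,L$ differ by a hidden path. Conversely, fix a hidden path $e$, an input, and two initial states that differ by $e(0)$. Then there are two attacks satisfying Assumption 1 for which the states differ by $e$ and the outputs agree at times $1,\dots,L$.

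***Proof:*** For the first claim, subtract the two copies of (1). For the second, write $g=a_u-a_u'$ and $Ce=a_y'-a_y$ by splitting each support into two parts of the allowed size. ∎

With fixed supports, a hidden path that lasts $n$ steps starts at a point from which it can last forever. The next lemma is the replacement for moving supports.

**Lemma 2.** Let $N=\exp_n(2\kappa)$. Every point that starts a hidden path of length $N$ also starts an infinite one.

***Proof:*** A *letter* is a pair consisting of a set of at most $2q_1$ actuators and a set of at most $2q_2$ sensors. There are at most $2^{\kappa-1}$ letters. A step of (3) *follows* a letter if these sets contain the supports of $g(k)$ and $Ce(k+1)$. For a word $\omega$, let $\operatorname{dom}\omega$ be the subspace of initial points of paths that follow $\omega$. Then $\operatorname{dom}(\omega\eta)\subseteq\operatorname{dom}\omega$.

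Put $\ell_1=1$ and $\ell_{j+1}=2^{\kappa\ell_j}$. We claim that every word of length $\ell_j$ contains a contiguous subword $\omega_j$ obtained from the empty word $\omega_0$ by
$$
\omega_{i+1}=\omega_i\eta_i\omega_i,\qquad \omega_i\eta_i\text{ nonempty},\qquad 0\le i<j.
$$
For $j=1$, take a single letter. A word of length $\ell_{j+1}$ contains $2^{(\kappa-1)\ell_j}+1$ disjoint blocks of length $\ell_j$, since $2\ell_j\le2^{\ell_j}$. Two blocks are equal and therefore contain the same $\omega_j$. This proves the claim.

Since $2\kappa\ell_{j+1}\le2^{2\kappa\ell_j}$, we have $\ell_{n+1}\le N$. Thus, a word followed by the given path contains some $\omega_{n+1}$. Among the $n+2$ nested subspaces $\operatorname{dom}\omega_0\supseteq\dots\supseteq\operatorname{dom}\omega_{n+1}$, two consecutive ones coincide:
$$
\operatorname{dom}\omega_i=\operatorname{dom}(\omega_i\eta_i\omega_i).
$$
From every point of this subspace, a path can follow $\omega_i\eta_i$ and return to the subspace. It can therefore continue forever. The given path lies in the subspace at the beginning of $\omega_{n+1}$. ∎

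Let $D^*$ be the supremum of the lengths of hidden paths with $e(0)=0\ne e(1)$, with $D^*=0$ if there is none. It measures how long two trajectories that have just separated can produce the same data.

**Theorem 1.** Under Assumption 1, plant (1) is securable if and only if

1. the only infinite hidden path starting at zero is the zero path, and
2. every infinite hidden path tends to zero.

In that case, the least delay of a convergent estimator is $D^*$. This delay and the least order $M^*$ of a convergent regular estimator, over all delays, satisfy
$$
D^*\le\exp_n(2\kappa),\qquad D^*-n\le M^*\le 8n^2\,2^{\kappa n(D^*+1)}. \tag{4}
$$
The upper bound on $M^*$ is met by a semialgebraic estimator with delay $D^*$ and exponentially decaying error.

***Proof:*** *Step 1: necessity.* Suppose $D<D^*$. Take a hidden path of length $D+1$ with $e(0)=0\ne e(1)$. By Lemma 1, any trajectory fixed up to time $t$ has two continuations with the same data up to time $t+D+1$, whose states at time $t+1$ differ by $e(1)$. One of them has estimation error at least $|e(1)|/2$ at that time. Keep it and repeat. The error on the resulting trajectory does not tend to zero.

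Hence every convergent estimator has $D\ge D^*$. In particular, $D^*<\infty$, which gives condition 1. For condition 2, apply Lemma 1 to an infinite hidden path and discard time $0$. The two trajectories have identical data, so their difference must tend to zero.

*Step 2: a uniform bound.* Assume conditions 1 and 2. Lemma 2, applied to $e(1)$, gives $D^*\le N$. Put $D=D^*$. On hidden paths of length $D+1$, $e(0)=0$ implies $e(1)=0$. These paths form finitely many subspaces, so for some $\mu\ge1$ they all satisfy
$$
|e(1)|\le\mu|e(0)|. \tag{5}
$$

By (5), the infinite hidden paths with $|e(0)|=1$ form a compact set in the product topology. By condition 2, the open sets $\{|e(j)|<1/2\}$ cover it, so finitely many do. Scaling, shifting and (5) now show that infinite hidden paths decay exponentially, with uniform constants.

Consider a hidden path of length $k+D$. If $k\ge N$, Lemma 2 extends its part up to time $k-N$ to an infinite path. The remaining steps up to time $k$ obey (5). If $k<N$, use (5) alone. We obtain $\mu'>0$ and $\lambda\in(0,1)$ such that every hidden path of length $k+D$ satisfies
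$$
|e(k)|\le\mu'\lambda^k|e(0)|. \tag{6}
$$

*Step 3: the estimator.* Let $X_0=\{(\xi,\xi):\xi\in\mathbb R^n\}$. For $k\ge1$, let $X_k$ be the set of pairs $(\xi(0),\xi(k))$, where $\xi$ is a trajectory that has the given input, satisfies Assumption 1, and reproduces $y(1),\dots,y(k+D)$. This set is a finite union of affine subspaces and contains the true pair.

Choose a pair in $X_k$ whose first component has least norm, and let $\hat x(k)$ be its second component. Lemma 1 and (6) give
$$
|\hat x(k)-x(k)|\le2\mu'\lambda^k|x(0)|.
$$
They also show that, on $X_k$, the second component is a function of the first.

We store $X_k$ as a list of affine subspaces. Let $Q=2^{\kappa(D+1)}$. There are at most $Q$ sequences of attack supports over $D+1$ steps. For each such sequence and each list entry $\Lambda$, form a *child*. It consists of the pairs $(\xi_0,\xi(k+1))$ for which $(\xi_0,\xi(k))\in\Lambda$ and some segment $\xi(k),\dots,\xi(k+D+1)$ explains the data with those supports. Each child is affine or empty, and the union of all children is $X_{k+1}$.

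The first projection of a child lies in that of $\Lambda$. If the two projections are equal, this child contains all other children of $\Lambda$, because $X_{k+1}$ is a graph. We then keep only this child. Otherwise, all nonempty children have dimension less than $\dim\Lambda$, and we keep them all. In both cases, $\sum_\Lambda Q^{\dim\Lambda}$ does not increase. Thus, the list never has more than $Q^n$ entries.

An entry is described by an orthogonal projector, its point nearest to the origin in the Euclidean norm, and an occupancy flag. This takes at most $7n^2$ numbers. The last $D+1$ input-output pairs and a start-up counter take at most $Q$ more. With ties broken by list order, the update is semialgebraic by the Tarski–Seidenberg theorem [18]. This proves sufficiency and the upper bounds.

*Step 4: the lower bound on the order.* Suppose that (2) has $D\ge L:=M+n+1$. Use no attack, set all inputs except the first to zero, and suppose that the input is fixed before time $t$. Consider
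$$
\Phi:\big(u_1(t),\dots,u_1(t+L-1)\big)\longmapsto\big(x(t+L),z(t+L)\big)\in\mathbb R^{L-1}.
$$

This map is continuous on some cube of side $2$. That is clear if $F$ is continuous. If $F$ is semialgebraic, $\Phi$ is continuous outside the zero set of a nonzero polynomial [18]. A cube placed far enough along a direction where the leading form of that polynomial is nonzero avoids the zero set.

Apply the Borsuk–Ulam theorem to the boundary of the cube. It gives two input blocks at distance $2$ with the same image. Continue both with zero input for $D$ steps. Since $D\ge L$, they produce the same estimates $\hat x(t),\dots,\hat x(t+L)$.

Their state difference satisfies $\Delta x(j+1)-A\Delta x(j)=b_1\Delta u_1(j)$, where $b_1\ne0$ is the first column of $B$. Hence one of the two has an error of at least $|b_1|/(1+|A|)$ in this interval. Keeping it and repeating contradicts convergence. Therefore $M\ge D-n\ge D^*-n$. ∎

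### B. Nested Counters

We first construct long paths in an abstract setting. A *relation* is a finite union $\mathcal R=S_1\cup\dots\cup S_K$ of subspaces of $\mathbb R^d\times\mathbb R^d$. A *chain* is a sequence with $(w_j,w_{j+1})\in\mathcal R$ at each step. The *depth* of $\mathcal R$ is the supremum of the lengths of chains with $w_0=0\ne w_1$. We call $\mathcal R$ *contractive* if every infinite chain satisfies $|w_{j+1}|\le|w_j|/2$ for all $j$.

A *program* has finitely many instructions on $\mathbb R^d$. Instruction $\iota$ has a guard, given by homogeneous linear equations, and a linear update $M_\iota$ that preserves the first coordinate $s$. A *run* starts at a given vector $w_*$ with $s=1$, and at each step executes any instruction whose guard holds.

Put $\gamma=1/(2\max_\iota|M_\iota|)$. The relation of the program is the union of
$$
\{0\}\times\mathbb Rw_*\qquad\text{and}\qquad\{(w,\gamma M_\iota w):w\text{ satisfies guard }\iota\}. \tag{7}
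$$

**Lemma 3.** If the program has a run of $L$ instructions, the depth of (7) exceeds $L$. If it has no infinite run, (7) is contractive.

***Proof:*** For the first claim, step from $0$ to $w_*$ and follow the run, scaled by powers of $\gamma$.

For the second, suppose that an infinite chain uses a nonzero element of $\{0\}\times\mathbb Rw_*$. From then on $s\ne0$, so only instructions apply, and $w/s$ is an infinite run. This is excluded. Every other step satisfies $|w_{j+1}|\le|w_j|/2$. ∎

A guard cannot test that a quantity is nonzero. A loop can therefore be forced to stop only by requiring a certificate that its counter is small. In the next program, the certificate is a binary expansion. Its length is limited by another counter of the same kind.

**Lemma 4.** For each $h\ge1$, there is a contractive relation with $d=2h+6$, with $K=3h+4$ rational subspaces, and with depth greater than $\operatorname{tow}(h)$.

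***Proof:*** Put $H=h+1$ and use the variables $s,p,c_0,\dots,c_H,r_0,\dots,r_H$. Initially $s=1$, $p=H$, and all other variables vanish. For $1\le i\le H$ and $b\in\{0,1\}$, the instructions are as follows. Assignments are simultaneous.

| Instruction | Guard | Update |
|---|---|---|
| $\mathrm{call}_{i,b}$ | $p=is$ | $p:=p-s$, $\ r_i:=(r_i-bs)/2$, $\ r_{i-1}:=c_i$, $\ c_i:=c_i+s$, $\ c_{i-1}:=0$ |
| $\mathrm{return}_i$ | $p=(i-1)s$, $\ r_{i-1}=0$ | $p:=p+s$ |

For $i\le h$, an *activation of level $i$* starts just after a $\mathrm{call}_{i+1,b}$ and ends at the next $\mathrm{return}_{i+1}$. Its *argument* is the initial value $m$ of $r_i$. It does not change $c_j$ or $r_j$ for $j>i$. We claim:

> An activation of level $i$ has bounded length. It can be completed if and only if $m\in\{0,\dots,\operatorname{tow}(i)-1\}$. $\quad(*)$

At level $0$, only $\mathrm{return}_1$ is available, and it requires $m=0$. Let $i\ge1$. The successive calls made by level $i$ have arguments $0,1,2,\dots$. By induction, exactly the first $\operatorname{tow}(i-1)$ can be completed, with any choice of bits. The length is thus bounded. After $L$ completed calls with bits $b_0,\dots,b_{L-1}$,
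$$
r_i=2^{-L}\Big(m-\sum_{j<L}b_j2^j\Big).
$$
This can vanish with $L\le\operatorname{tow}(i-1)$ exactly when $m$ is an integer with $0\le m<2^{\operatorname{tow}(i-1)}$. This proves $(*)$.

Level $H$ has no return, and it can complete exactly $\operatorname{tow}(h)$ calls. All runs are therefore finite, and one has at least $2\operatorname{tow}(h)$ instructions. Lemma 3 gives the result. ∎

### C. Attacks on All Actuators and Some Sensors

We now take the first setting of [1], in which every actuator may be attacked. Given a relation $\mathcal R$, let $n=2d$, $x=(v,w)$, and
$$
v^+=w,\qquad w^+=u+a_u,\qquad q_1=n_u=d. \tag{8}
$$
Choose $n\times n$ matrices $\Pi_\iota$ with kernels $S_\iota$, and put $\ell=Kn$. Use the $K\ell$ sensors
$$
(Cx)_{\iota,t}=\sum_{j=1}^n t^{j-1}(\Pi_\iota x)_j,\qquad 1\le\iota\le K,\quad1\le t\le\ell, \tag{9}
$$
and let $q_2=(K-1)\ell/2$.

If $x\in S_\iota$, all $\ell$ sensors in group $\iota$ vanish. Otherwise, at most $n-1$ of them vanish, since they are values of a nonzero polynomial of degree less than $n$. Because $K(n-1)<\ell=n_y-2q_2$,
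$$
\|Cx\|_0\le2q_2\iff x\in\mathcal R. \tag{10}
$$
Thus, the $w$-components of the hidden paths are exactly the chains of $\mathcal R$.

**Theorem 2.** For each $h\ge1$, there is a securable plant with integer matrices, $n=4h+12$, $n_y\le n^3$, $q_1=n_u$ and $q_2<n_y/2$, such that
$$
D^*>\operatorname{tow}(h),\qquad M^*>\operatorname{tow}(h)-n.
$$
Consequently, over securable plants with $n$ states, at most $n^3$ sensors, and any attack budgets, the largest values of $D^*$ and $M^*$ are both $\operatorname{tow}(\Theta(n))$.

***Proof:*** Apply (8)–(9) to the relation of Lemma 4, choosing the $\Pi_\iota$ with integer entries. Then $n_y=K^2n\le n^3$. Contractivity gives both conditions of Theorem 1, and $D^*$ equals the depth. The bound on $M^*$ follows from (4).

For other values of $n$, add at most three unmeasured states with dynamics $x_j^+=0$. Finally, $\kappa\le n^3+n+1$, so both upper bounds in (4) are at most $\operatorname{tow}(n+o(n))$. ∎

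**Example 1.** For $h=5$, the plant has $32$ states, $16$ actuators and $11552$ sensors, of which $5472$ may be attacked at each step. It has an exponentially convergent estimator. Every convergent estimator has delay greater than $2^{65536}$.

### D. One Moving Actuator Attack

The large attack budget above is not the cause of the phenomenon. With one attacked actuator, the choice among the subspaces $S_\iota$ can be enforced over several time slots.

Let $\mathcal R$ be a union of $K\ge2$ nonzero subspaces. Choose bases, so that
$$
S_\iota=\{(U_\iota\theta_\iota,V_\iota\theta_\iota):\theta_\iota\in\mathbb R^{\dim S_\iota}\}.
$$
Stack the blocks $\theta_\iota$ into a vector $\theta$ with scalar coordinates $\theta^i$. Assign one *slot* to each unordered pair of coordinates from different blocks, and number the slots $0,\dots,P-1$. For each slot $\tau$ and each of its two coordinates $i$, introduce two actuators $(i,\tau,+)$ and $(i,\tau,-)$. Thus $n_u=4P$.

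The plant is a shift register that holds the last $2P$ applied inputs $g=u+a_u$:
$$
x(k)=\big(g(k-2P),\dots,g(k-1)\big),\qquad n=8P^2.
$$
Values of $g$ at negative times denote the entries of $x(0)$. For each coordinate $i$, fix a slot $\tau_i$ that contains it, and put $\theta^i(t)=g_{i,\tau_i,+}(t+\tau_i)$. The output $Cx(t+2P)$ consists of the linear forms
$$
g_{i,\tau,\pm}(t+\tau)-\theta^i(t)\qquad\text{for every actuator}, \tag{11}
$$
$$
\sum_\iota U_\iota\theta_\iota(t+P)-\sum_\iota V_\iota\theta_\iota(t). \tag{12}
$$
These depend only on $x(t+2P)$, so the plant is time-invariant.

**Lemma 5.** Let $q_1=1$ and $q_2=0$. If $\mathcal R$ is contractive, this plant is securable. In all cases, $D^*$ is at least the depth of $\mathcal R$.

***Proof:*** Consider an infinite hidden path, with input $g$ as in (3). The forms (11)–(12) vanish for $t\ge1-2P$.

Let $t\ge0$. Suppose that two coordinates of $\theta(t)$ from different blocks are nonzero, and let $\tau$ be their slot. By (11), $g(t+\tau)$ has at least four nonzero entries, contrary to (3). Hence at most one block of $\theta(t)$ is nonzero. Put $w(t)=\sum_\iota U_\iota\theta_\iota(t)$. By (12), and because we chose bases, there is a constant $\mu$ such that
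$$
(w(t),w(t+P))\in\mathcal R,\qquad|\theta(t)|\le\mu\big(|w(t)|+|w(t+P)|\big). \tag{13}
$$
Thus $w$ is a chain on each residue class modulo $P$. If $\mathcal R$ is contractive, $w$, $\theta$ and $g$ all tend to zero. This is condition 2 of Theorem 1.

If the path starts at zero, $g$ vanishes at negative times, and (13) holds for all $t\ge1-2P$. Moreover, $w(t)=0$ at the $P$ consecutive times $1-2P,\dots,-P$. Contractivity gives $w\equiv0$, and then $g\equiv0$. This is condition 1.

For the last claim, take a chain $w_0=0,\ w_1\ne0,\dots,w_L$. For $0\le j<L$, let $\theta(jP)$ hold the coordinates of $(w_j,w_{j+1})$ in one subspace containing it, with the other blocks zero. Let $\theta$ vanish at all other times, and set
$$
g_{i,\tau,\pm}(k)=\theta^i(k-\tau). \tag{14}
$$
At time $jP+\tau$, only the actuators of slot $\tau$ can be active, and only for one of its two coordinates. Hence $\|g(k)\|_0\le2$.

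The forms (11) vanish identically, and (12) vanishes for $t<(L-1)P$. We obtain a hidden path from zero of length $(L+1)P-1$. It leaves zero by time $P$, so $D^*\ge LP\ge L$. ∎

**Theorem 3.** For each $h\ge1$, there is a plant with integer matrices and $O(h^8)$ states, actuators and sensors that is securable for $q_1=1$, $q_2=0$, and satisfies
$$
D^*>\operatorname{tow}(h),\qquad M^*>\operatorname{tow}(h)-n.
$$

***Proof:*** Apply Lemma 5 to the relation of Lemma 4, using integer bases. The vector $\theta$ has $O(h^2)$ coordinates, so $P=O(h^4)$. The bound on $M^*$ follows from (4). ∎

The same counters can time a general computation.

**Theorem 4.** No algorithm with elementary running time decides, from integer matrices $A,B,C$, whether (1) is securable for $q_1=1$, $q_2=0$.

***Proof:*** Consider the following problem: given a deterministic counter machine with initially zero counters and an integer $h$ in unary, does the machine halt within $\operatorname{tow}(h)$ steps? It has no elementary-time algorithm [19].

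Keep levels $0,\dots,h$ of the program in Lemma 4, together with $\mathrm{return}_H$. Add variables for the control state and the counters of the machine. At level $H$, a *range test* of a linear form $f$ sets $p:=p-s$, $r_h:=f$ and $c_h:=0$. By $(*)$, control can return exactly when $f\in\{0,\dots,\operatorname{tow}(h)-1\}$.

Replace the calls at level $H$ by a simulation of the machine, sequenced by guards on the control variable. Before each machine step, apply a range test to $c_H$ and increment $c_H$. The zero branch for a counter $m$ has the guard $m=0$. The nonzero branch applies a range test to $m-s$. During the first $\operatorname{tow}(h)$ steps the counters are at most $\operatorname{tow}(h)$, so exactly the correct branch can be completed. Finally, give the halting state an idle instruction that can be repeated forever.

This program has an infinite run exactly when the machine halts within $\operatorname{tow}(h)$ steps. If it does, Lemmas 3 and 5 give a plant with $D^*=\infty$, which is not securable. If it does not, they give a securable plant. The construction takes polynomial time. ∎

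### E. Plants with Complete Unknown Input Observers

The observers in [1] have no delay, so the plants above do not satisfy the observer hypotheses of that paper. We now show that imposing those hypotheses does not restore elementary bounds on the transient. A *complete UIO* for a sensor set $J$ is an $n$-dimensional observer, driven by $u$, $y^J$ and $(y^J)^+$, whose error satisfies a $\mathcal{KL}$ bound for every actuator attack whenever the sensors in $J$ are healthy.

We can no longer dispose of unwanted chains by the scaling in (7). Instead, every variable carries its own copy of each lower counter. This makes the dimension exponential in $h$.

**Theorem 5.** For each $h\ge1$, there is a plant with $n<3^{h+3}$, $n_y=9(h+1)^2n$, $q_1=n_u$ and $q_2<n_y/2$ that has the following properties.

1. Every set of at least $n_y-2q_2$ sensors has a linear complete UIO. Hence the estimator of [1, Theorem 1] converges under all attacks with fixed supports within these budgets.
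2. Under Assumption 1, the data up to time $k$ determine $x(k)$ exactly for all $k$ beyond a time that depends only on $h$.
3. For every estimator with zero delay, there are an initial state with $|x(0)|\le1$, a moving attack, and a time $k\ge\operatorname{tow}(h)$ such that $|\hat x(k)-x(k)|\ge\operatorname{tow}(h)/2$.

***Proof:*** Put $H=h+1$, $W_{H+1}=\mathbb R$, and $W_i=W_{i+1}^3$ for $0\le i\le H$. Write the elements of $W_i$ as $(s,c,r)$, with components in $W_{i+1}$. For $b\in\{0,1\}$, define the invertible maps
$$
T_{i,b}(s,c,r)=\big(s,\,c,\,(r-bs)/2\big)
$$
on $W_i$, and let $T_{H+1,b}$ be the identity.

Let $\mathbb R^d=W_0\oplus\dots\oplus W_H$, so that $2d<3^{h+3}$. Let $\mathcal R$ be the union of the graphs of the following $3H$ partial linear maps, where $1\le i\le H$.

- A *call* with bit $b$ sends $(s,c,r)\in W_i$ to $(\sigma,0,0)\in W_{i-1}$. Here $\sigma=(Ts,\,T(c+s),\,Tc)$ and $T=T_{i+1,b}$.
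- A *return* sends $(\sigma,c',r')\in W_{i-1}$ to $\sigma\in W_i$. It is defined when the third component of $\sigma$ is zero.

Consider chains of nonzero vectors. We claim that a call from $(s,c,r)\in W_i$ can be completed exactly when $c=ms$ for an integer $0\le m<\operatorname{tow}(i-1)$, and that it then ends at $(Ts,T(c+s),0)$.

For $i=1$, an immediate return is the only possibility, and it requires $c=0$. Let $i>1$. By induction, after $j$ completed calls from level $i-1$, the vector is $(\sigma_j,j\sigma_j,0)$, where
$$
\sigma_j=T_{i,b_{j-1}}\cdots T_{i,b_0}\sigma=\big(Ts,\ T(c+s),\ 2^{-j}T(c-ms)\big),\qquad m=\sum_{t<j}b_t2^t.
$$
Since $\sigma_j\ne0$, one more call can be completed exactly when $j<\operatorname{tow}(i-2)$. The return requires $c=ms$. This proves the claim.

Now take consecutive completed calls from an arbitrary $(s,c,r)\in W_i$. Since the maps $T$ are invertible, they require
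$$
c+js=m_js,\qquad0\le m_j<\operatorname{tow}(i-1),\qquad j=0,1,\dots.
$$
If $s=0$, then $c=0$ and the first call gives the zero vector, which is excluded. Hence $m_j=m_0+j$, and there are at most $\operatorname{tow}(i-1)$ such calls.

A nonzero chain that stays in levels at most $i$ therefore visits level $i$ a bounded number of times. Induction on $i$ shows that nonzero chains have bounded length. Since $\mathcal R$ is a union of graphs, a chain that reaches zero stays there. Thus all chains vanish after a common finite time.

Apply (8)–(9) to $\mathcal R$. Property 2 follows from (10) and Lemma 1.

For property 3, start at $w_0=(1,0,0)\in W_H$. After $\operatorname{tow}(h)$ completed calls, and hence at least $2\operatorname{tow}(h)$ steps, the chain reaches $(1,\operatorname{tow}(h),0)$. Apply Lemma 1 and discard time $0$. We obtain two trajectories with identical data whose difference is $e(k)=(w_k,w_{k+1})$. We may take their initial states to be $e(0)$ and $0$, and $|e(0)|=1$. At some time $k\ge\operatorname{tow}(h)$ they are at distance at least $\operatorname{tow}(h)$, so one of them has the stated error.

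For property 1, let $J$ contain at least $n_y-2q_2$ sensors. By (10), $\ker C^J\subseteq\mathcal R$. The relation contains no pair $(0,w)$ with $w\ne0$, so $C^JB$ has a left inverse $E$. Put $G=I-BEC^J$. Then $GB=0$, and for healthy sensors in $J$,
$$
x^+=GAx+BE(y^J)^+.
$$
Every solution of $e^+=GAe$ with $C^Je\equiv0$ is a hidden path, and so tends to zero. Thus $(GA,C^J)$ is detectable. Choose $\Gamma$ so that $GA-\Gamma C^J$ is Schur. Then
$$
\hat x^+=GA\hat x+BE(y^J)^++\Gamma(y^J-C^J\hat x)
$$
is a complete UIO. ∎

## III. Isolation of Attacks

As in [1], a state estimate gives the attack estimates
$$
\hat a_u(k)=B^{\dagger}\big(\hat x(k+1)-A\hat x(k)\big)-u(k),\qquad\hat a_y(k)=y(k)-C\hat x(k), \tag{15}
$$
where $B^\dagger$ is a left inverse of $B$. Convergence alone does not determine the supports of the attacks, so we state exact isolation for a known initial state. Even then, noticing an attack and naming an attacked device can be separated by a non-elementary time.

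**Theorem 6.** Let (1) be securable under Assumption 1.

1. With the estimator of Theorem 1, the errors in (15) decay exponentially.
2. If $x(0)$ is known, the data up to time $k+1+D^*$ determine $a_u(k)$ and $a_y(k+1)$ exactly.
3. For the plant of Theorem 3, with $x(0)=0$ and $u=0$, there are two attacks that use disjoint sets of actuators and give the same outputs up to time $\operatorname{tow}(h)$. Both give a nonzero output by time $n$.

***Proof:*** The errors in (15) are linear functions of the state errors at times $k$ and $k+1$. This gives part 1.

If $x(0)$ is known, (6) shows that the stated data determine $x(k)$ and $x(k+1)$. Equation (1) then gives part 2.

For part 3, use the input (14) for a chain of length $L>\operatorname{tow}(h)$. Let $a_u$ be its part on the actuators marked $+$, and let $-a_u'$ be its part on those marked $-$. Each attack uses at most one actuator at a time, and $a_u-a_u'=g$. Their outputs agree up to time $(L+1)P-1$, which is at least $\max\{2P,\operatorname{tow}(h)\}$.

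Choose $i$ with $\theta^i(0)\ne0$. Under $a_u$, the form (11) for the actuator $(i,\tau_i,-)$ equals $-\theta^i(0)$ at $t=0$. Hence $y(2P)\ne0$, and $2P\le n$. ∎

In part 3, a monitor detects the attack within $n$ steps. If it never accuses a healthy actuator, it cannot name any attacked actuator by time $\operatorname{tow}(h)$, whatever its memory or computing power. By part 2, it can eventually name each one.

## IV. Conclusion

For noise-free linear plants under moving sparse attacks, we have characterized the existence of a convergent estimator and found its least delay. With at most $n^3$ sensors, the worst-case delay and the worst-case order of a regular estimator are towers of height $\Theta(n)$. One moving actuator attack already makes these quantities, the isolation time, and the complexity of verification non-elementary. Hence no bank of continuous observers of elementary total order can cover all securable plants once the attacked sets are allowed to move.

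Our lower bound on the order comes from the delay. When $D^*=0$, (4) gives a singly exponential upper bound, and we do not know whether it is attained. It also remains open whether the tower height in Theorem 5, which is logarithmic in $n$, can be made linear.
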